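\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\textup{I}}
\newcommand{\h}{\textup{h}}
\newcommand{\ic}{\textup{IC}}
\newcommand{\ent}{\textup{Ent}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\TV}{\textup{TV}}
\newcommand{\Ber}{\textup{Ber}}
\newcommand{\N}{\mathcal{N}}

\title{A Sharp Distributed Data Processing Inequality\\ for Every Pair of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ machines holds a sample from one of two known distributions, and the machines interact on a blackboard to learn which one. We determine, up to universal constant factors, the largest Hellinger distance between the two transcripts at a given information cost. The answer is an explicit function of the quantiles of the likelihood ratio. It holds for every pair of distributions, every prior and every $m$, and a simultaneous protocol attains it. This sharpens the distributed data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff and removes its assumption of a bounded likelihood ratio.

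As an application, we find the minimax risk for a bounded sparse Gaussian mean at every communication budget, up to a constant factor. For small budgets this corrects the rate claimed earlier. We also show that in sparse linear regression the communication per machine must scale with the dimension, even when each machine has far fewer observations than that.
\end{abstract}

\section{Introduction}

When data are spread over many machines, the accuracy of an estimator is limited by what the machines can afford to tell each other. A standard way to quantify this is to split a high-dimensional problem into one-dimensional detection problems and to bound the information needed for each of them.

Braverman, Garg, Ma, Nguyen and Woodruff~\cite{BGMNW} carried this out for sparse problems and fully interactive protocols. Their distributed strong data processing inequality (SDPI) has three limitations. It needs a bounded likelihood ratio, which excludes even two Gaussians. It ignores the number of machines. And, as they point out, it does not come with a detection protocol of matching cost. This paper proves an inequality with none of these limitations.

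The closest later work is that of Kazemi and Jog~\cite{KJ}, who formulate the information complexity of testing a general pair and give tight bounds for two coins. There the number of machines is unlimited and the cost is measured under one product distribution. We have seen only part of their paper, and we claim no novelty in that setting. Our subject is the whole tradeoff, with a prescribed number of machines and with both hypotheses charged at once. Kazemi, Pensia and Jog~\cite{KPJ} show that sequential interaction does not reduce sample complexity when each machine speaks once through a channel from a fixed set. Garg, Hastings, Pabbaraju and Sharan~\cite{GHPS} extend~\cite{BGMNW} in another direction, to composite alternatives whose average has a bounded likelihood ratio.

The number of machines and the prior both matter in applications. Each contributes a term to the minimax risk of sparse Gaussian mean estimation, which we determine in Theorem~\ref{thm:sparse}. For Bernoulli product distributions with a per-machine budget, the interactive rate is known; see Acharya, Canonne, Sun and Tyagi~\cite{ACST}. Gaussians behave differently. Amiraz, Krauthgamer and Nadler~\cite{AKN} showed that thresholding can recover the support with sublinear communication, and asked for tight lower bounds in terms of the signal strength. We give such a bound for signals up to the local noise level. For sparse linear regression with $n<d$ observations per machine, \cite{BGMNW} left open whether the communication per machine must scale with $n$ or with $d$. Theorem~\ref{thm:reg} shows that it is $d$.

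\subsection{The Sharp Inequality}

\noindent{\bf Distributed detection problem: }
Let $V\sim\Ber(q)$. Given $V=v$, the machines receive independent samples $X=(X_1,\dots,X_m)$ from $\mu_v$, and they produce a transcript $\Pi$. Write
\[
\h^2(\Pi)=\h^2(\Pi|_{V=0},\Pi|_{V=1}),\qquad \I_v(\Pi)=\I(X;\Pi\mid V=v),\qquad \ic_q=(1-q)\I_0+q\I_1,
\]
where $\h$ is the Hellinger distance. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

\medskip
\noindent{\bf The known inequality: }
Let $\beta$ be the least number such that $\I(V;Y)\le\beta\,\I(X_1;Y)$ for all Markov chains $V\to X_1\to Y$ with $q=1/2$. The main theorem of~\cite{BGMNW} is
\begin{equation}\label{eq:old}
\mu_1\le c\mu_0\quad\Longrightarrow\quad \h^2(\Pi)\lesssim c\beta\,\I_0(\Pi),
\end{equation}
together with the same statement with the hypotheses exchanged. We replace its right side by the value of a fractional knapsack problem.

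\begin{definition}\label{def:F}
Let $\mu=(\mu_0+\mu_1)/2$ and $U=d(\mu_1-\mu_0)/d(\mu_1+\mu_0)$. Let $u:(0,1)\to[-1,1]$ be the nondecreasing quantile function of $U$ under $\mu$. Put
\[
f_q=1+(2q-1)u,\qquad \ell(r)=\log\frac1{r(1-r)},\qquad
\omega_q=\frac{\int_0^1\min\{(1-q)f_0,\,qf_1\}}{\min\{q,1-q\}},
\]
with $\omega_0=\omega_1=1$. For $J\ge0$ define
\[
F_q(J)=\sup\left\{\int_0^1 s\,u^2\ :\ s:(0,1)\to[0,1]\text{ measurable},\quad \omega_q\int_0^1 s\,f_q\,\ell\le J\right\}.
\]
\end{definition}

Thus a sample of rank $r$ has \emph{value} $u(r)^2$ and \emph{price} $\omega_qf_q(r)\ell(r)$. Here $f_q$ is the density of the rank under the prior, and $\ell$ measures how extreme the rank is. The factor $\omega_q$ is the Bayes error from one sample divided by the Bayes error from none. It lies between $1-\TV(\mu_0,\mu_1)$ and $1$, so it matters only for nearly singular pairs.

\begin{theorem}[Sharp distributed SDPI]\label{thm:main}
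For all distributions $\mu_0,\mu_1$, all $q\in[0,1]$, all $m\ge1$ and all $I\ge0$,
\[
\sup\big\{\h^2(\Pi):\ic_q(\Pi)\le I\big\}\ \asymp\ \min\big\{1,\ mF_q(I/m)\big\},
\]
where the supremum is over all blackboard protocols on $m$ machines. It is attained, up to a constant factor, by a simultaneous protocol.

Moreover, there is a universal $K$ such that detection with error at most $1/4$ under each hypothesis and cost $\ic_q\le I$ is impossible if $mF_q(I/m)\le1/K$, and possible if $mF_q(I/m)\ge K$.
\end{theorem}

Bounding $F_q$ by a linear function recovers~\eqref{eq:old}. It also shows that the one-machine SDPI extends to any number of machines with no assumption at all.

\begin{corollary}\label{cor:linear}
Theorem~\ref{thm:main} implies~\eqref{eq:old}. In addition, for $q=1/2$, every pair $\mu_0,\mu_1$ and every protocol satisfy
\begin{equation}\label{eq:free}
\I(V;\Pi)\lesssim\beta\,\I(X_1,\dots,X_m;\Pi).
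\end{equation}
\end{corollary}

\begin{remark}
One cannot simply delete $c$ from~\eqref{eq:old}: if $\mu_0$ is a point mass, then $\I_0$ always vanishes. This is why we have to control the costs under both hypotheses in one argument.
\end{remark}

\begin{remark}
Like~\eqref{eq:old}, the theorem addresses constant error and small advantage. It does not determine the cost of an error probability that tends to zero.
\end{remark}

\noindent{\bf Organization of the paper: }
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} proves Theorem~\ref{thm:main} from two one-machine lemmas, and Section~\ref{sec:app} presents the applications. Section~\ref{sec:sum} contains the direct-sum argument, and Section~\ref{sec:one} proves the one-machine lemmas. The appendices contain the regression proof and the protocol for sparse means.

\section{Setup, Notation and Preliminaries}\label{sec:setup}

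\subsection{Protocols and channels}

Once its public coins are fixed, a protocol is a binary tree. Each internal node belongs to one machine, which writes a bit using its input and private coins. Protocols halt almost surely. The transcript includes the public coins, outputs are functions of the transcript, and communication is the number of bits written. The probability of reaching a node $w$ on input $x$ has the form
\begin{equation}\label{eq:rect}
\prod_{i=1}^m p_{i,w}(x_i).
\end{equation}
All factors equal $1$ at the root. If machine $i$ owns $w$, then $p_{i,w}=p_{i,w0}+p_{i,w1}$, and the children inherit the other factors.

We write $\mu(t)$ for $\int t\,d\mu$. Let $\phi(t,z)=t\log(t/z)-t+z$, so that
\begin{equation}\label{eq:phi}
(\sqrt t-\sqrt z)^2\le\phi(t,z)\le (t-z)^2/z .
\end{equation}
For a bounded function $t\ge0$, let $\ent_v(t)=\mu_v(t\log t)-\mu_v(t)\log\mu_v(t)$. This functional is homogeneous of degree one and convex, hence subadditive. Also $\ent_v(t)\le\mu_v(\phi(t,z))$ for each constant $z>0$, with equality at $z=\mu_v(t)$.

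A \emph{channel} $W$ maps one sample $x$ to an output $y$ in a countable set with probability $t_y(x)$. With $z_{v,y}=\mu_v(t_y)$,
\begin{equation}\label{eq:channel}
\I_v(W)=\sum_y\ent_v(t_y),\qquad
2\h^2(W)\le\sum_y\frac{(z_{1,y}-z_{0,y})^2}{z_{0,y}+z_{1,y}}\le4\h^2(W).
\end{equation}

The \emph{rank} of a sample $x$ is $r=\mu\{U<U(x)\}+\xi\,\mu\{U=U(x)\}$, where $\xi$ is an independent uniform variable on $(0,1)$. Under $\mu$ the rank is uniform and $U(x)=u(r)$ almost surely. Under $\mu_v$ it has density $f_v$. We adjoin $\xi$ to the sample and regard $u,f_v,\ell$ as functions of the sample. This is harmless: a channel that ignores $\xi$ keeps its costs, and one that uses $\xi$ can draw it privately at no greater cost.

\subsection{Hellinger distance and the cut-paste inequality}

We use $\h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, for which $\h^2\le\TV\le\sqrt2\,\h$. For $\mathbf b\in\{0,1\}^m$, let $\Pi_{\mathbf b}$ be the law of the transcript when the inputs are independent and machine $i$ samples from $\mu_{b_i}$. Let $\mathbf e_i$ be the $i$-th unit vector.

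\begin{theorem}[{Jayram~\cite[Theorem 7]{Jay}; see~\cite[Lemma 2]{BGMNW}}]\label{thm:jayram}
Every protocol satisfies $\h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\lesssim\sum_{i}\h^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_i})$.
\end{theorem}

This is a statement about private-coin protocols on the bits $b_i$. It therefore also holds when each machine has its own pair of distributions.

\section{The Sharp Distributed Data Processing Inequality}\label{sec:main}

The proof has two steps. We first replace a protocol by one channel per machine, and then find what one channel can achieve.

For the first step, \cite{BGMNW} let machine $i$ simulate all the others with samples from $\mu_0$. This preserves the cost under $V=0$. It gives no control under $V=1$, because the simulated machines then have the wrong distribution. We repair this by stopping the protocol, in the manner of Wald's sequential test~\cite{Wald}, as soon as the whole transcript \emph{or any single machine} has supplied a constant amount of evidence. Until then the simulation is accurate within a factor of $4$.

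\begin{lemma}\label{lem:reduce}
Let $\Pi$ be a finite protocol without public coins, where each machine may have its own pair of distributions. There are channels $W_1,\dots,W_m$, one for each machine, with
\[
\h^2(\Pi)\lesssim\sum_i\h^2(W_i),\qquad \sum_i\I_v(W_i)\le4\,\I_v(\Pi)\quad\text{for both }v=0,1 .
\]
\end{lemma}

The second step consists of the next two lemmas, proved in Section~\ref{sec:one}.

\begin{lemma}\label{lem:upper}
Every channel satisfies $\h^2(W)\lesssim F_q(\ic_q(W))$.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every $J\ge0$ there is a channel with $\ic_q(W)\le J$ and $\h^2(W)\gtrsim F_q(J)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $F_q$ is nonnegative, nondecreasing and concave, so $F_q(4J)\le4F_q(J)$. For a finite protocol without public coins, Lemmas~\ref{lem:reduce} and~\ref{lem:upper} give
\[
\h^2(\Pi)\lesssim\sum_iF_q(\ic_q(W_i))\le4mF_q(\ic_q(\Pi)/m).
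\]
For an infinite tree, cut it at depth $N$. This does not increase the cost, and the Hellinger distance converges as $N\to\infty$. Both $\h^2$ and $\ic_q$ are averages over the public coins, so Jensen's inequality gives the general case.

Conversely, let every machine apply the channel of Lemma~\ref{lem:lower} with $J=I/m$. The cost is at most $I$, and
\[
\h^2(\Pi)=1-(1-\h^2(W))^m\gtrsim\min\{1,mF_q(I/m)\}.
\]
If $mF_q(I/m)\ge K$ with $K$ large, then $\h^2(W)\ge2/m$. The two errors of the likelihood ratio test then sum to at most $1-\h^2(\Pi)\le e^{-2}<1/4$. Finally, any protocol with both errors at most $1/4$ has $\h^2(\Pi)\ge1/8$, which gives the impossibility statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $a_i^v(w)$ be the mean of $p_{i,w}(X_i)$ under hypothesis $v$. Put
\[
P^v(w)=\prod_ja_j^v(w),\qquad Q_i^v(w)=\prod_{j\ne i}a_j^v(w).
\]
Call two numbers \emph{close} if they are positive and their ratio is in $[1/2,2]$. Call $w$ \emph{balanced} if $P^0(w),P^1(w)$ are close and $a_i^0(w),a_i^1(w)$ are close for every $i$. Let $\Sigma$ be the protocol $\Pi$ stopped at the first unbalanced node. Let $W_i$ map $x_i$ to the transcript of $\Sigma$ when all other inputs are drawn under hypothesis $0$. Then $\h^2(W_i)=\h^2(\Sigma_{\mathbf0},\Sigma_{\mathbf e_i})$.

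\emph{Information.} Suppose that machine $i$ follows hypothesis $v$ and all others follow $v'$. By~\eqref{eq:rect} and~\eqref{eq:channel},
\begin{equation}\label{eq:telescope}
\I(X_i;\Sigma)=\sum_{w\text{ leaf of }\Sigma}Q_i^{v'}(w)\,\ent_v(p_{i,w})
=\sum_{\substack{w\text{ internal in }\Sigma\\ \text{owned by }i}}Q_i^{v'}(w)\,\Delta_v(w),
\end{equation}
where $\Delta_v(w)=\ent_v(p_{i,w0})+\ent_v(p_{i,w1})-\ent_v(p_{i,w})\ge0$. The second equality telescopes from the root, where the entropy is zero. At a node owned by $i$, the weight $Q_i^{v'}$ is unchanged. At any other node, $p_{i,w}$ is unchanged and the weight splits between the two children.

Every internal node of $\Sigma$ is balanced, so $Q_i^0\le4Q_i^1$ there. Hence~\eqref{eq:telescope} gives $\I_v(W_i)\le4\,\I(X_i;\Sigma\mid V=v)$ for both $v$. The inputs are independent given $V$, so
\[
\sum_i\I(X_i;\Sigma\mid V=v)\le\I_v(\Sigma)\le\I_v(\Pi).
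\]

\emph{Distance.} A balanced leaf of $\Sigma$ is a leaf of $\Pi$, and it contributes equally to $\h^2(\Pi)$ and $\h^2(\Sigma)$. Let $w$ be an unbalanced leaf of $\Sigma$. The leaves of $\Pi$ at or below $w$ contribute at most $P^0(w)+P^1(w)$ to $\h^2(\Pi)$. If these two numbers are not close, their sum is $\lesssim(\sqrt{P^0(w)}-\sqrt{P^1(w)})^2$. If they are close, then $a_i^0(w),a_i^1(w)$ are not close for some $i$, and
\[
P^0(w)+P^1(w)\le3P^0(w)\lesssim P^0(w)\left(1-\sqrt{a_i^1(w)/a_i^0(w)}\right)^2
=\left(\sqrt{\Sigma_{\mathbf0}(w)}-\sqrt{\Sigma_{\mathbf e_i}(w)}\right)^2 .
\]
Summing over leaves gives $\h^2(\Pi)\lesssim\h^2(\Sigma)+\sum_i\h^2(W_i)$. Theorem~\ref{thm:jayram}, applied to $\Sigma$, bounds the first term by a constant times the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We claim that $u^2\le4\beta\ell$. By symmetry consider $r$ with $u(r)>0$. Take $q=1/2$, put $p=1-r$, and let $Y$ indicate that the rank of $X_1$ exceeds $r$. Then $\Pr[V=1\mid Y=1]\ge(1+u(r))/2$, so Pinsker's inequality gives $\I(V;Y)\ge p\,u(r)^2/2$. Also $\I(X_1;Y)\le H(Y)\le p\log(e/p)\le2p\,\ell(r)$. This proves the claim.

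If $\mu_1\le c\mu_0$, then $f_0\ge1/c$. Thus $F_0(J)\le4c\beta J$, which gives~\eqref{eq:old}.

For $q=1/2$ we have $f_q=1$ and $\omega_q=1-\int|u|$. If $\omega_q\ge1/2$, then $F_q(J)\le8\beta J$. Bounding relative entropy by $\chi^2$ gives $\I(V;\Pi)\le2\h^2(\Pi)$, and so
\[
\I(V;\Pi)\lesssim\beta\,\I(X;\Pi\mid V)\le\beta\,\I(X;\Pi).
\]
If $\omega_q<1/2$, then $1/4\le\int u^2\le4\beta\int\ell=8\beta$, and~\eqref{eq:free} follows from ordinary data processing.
\end{proof}

\section{Applications to Parameter Estimation}\label{sec:app}

In the first two subsections each machine has one sample of unit variance. The case of $n$ samples of variance $\sigma^2$ follows by sufficiency of the sample mean: measure means in units of $\sigma/\sqrt n$ and risks in units of $\sigma^2/n$.

\subsection{Warm-up: Gaussian mean detection}

\begin{theorem}\label{thm:gauss}
Let $\mu_0=\N(0,1)$ and $\mu_1=\N(\delta,1)$ with $0<\delta\le1$. Let $q\le1/2$, $L=\log(e/q)$ and $\tau=\delta\sqrt{2\log m}$. Every protocol with both errors at most $1/3$ has
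\[
\ic_q(\Pi)\gtrsim\frac{qL^2+(2+\tau)^2e^{-\tau}}{\delta^2},
\]
where $qL^2=0$ if $q=0$. If $m\delta^2$ exceeds a universal constant, a simultaneous protocol with both errors at most $1/4$ matches this bound up to a constant factor.
\end{theorem}

\begin{remark}\label{rem:gap}
Theorem 4.3 of~\cite{BGMNW} asserts $\I_0\gtrsim\delta^{-2}$ for all $m$. Its proof conditions on the samples lying in a fixed window, and this event is unlikely once $m$ is large enough. Theorem~\ref{thm:gauss} shows that the assertion holds when $\delta^2\log m=O(1)$ and fails when $\delta^2\log m\to\infty$. Their inequality~\eqref{eq:old} is unaffected.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $y=x-\delta/2$. Then $u=\tanh(\delta y/2)$, $\omega_q\ge1/2$, and Gaussian tail bounds give $\ell\asymp1+y^2$. Also $f_q\asymp q+e^{-\delta y}$ for $y\ge0$, and $f_q\asymp1$ for $y\le0$. With $\psi(t)=(2+t)^2(q+e^{-t})$, the price per unit of value therefore satisfies
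\begin{equation}\label{eq:ratio}
\omega_qf_q\ell/u^2\gtrsim\delta^{-2}\psi(\delta|y|),\qquad\text{with $\asymp$ when $y\ge1$.}
\end{equation}
Let $\psi_*(\tau)=qL^2+(2+\tau)^2e^{-\tau}$. The function $(2+t)^2e^{-t}$ is decreasing. Moreover $\psi(t)\gtrsim qL^2$, as one sees by treating $t\ge L/2$ and $t<L/2$ separately. Hence
\[
\min_{0\le t\le\tau}\psi(t)\asymp\psi(\min\{\tau,L\})\asymp\psi_*(\tau).
\]
Changing $\tau$ by a constant changes $\psi_*$ by at most a constant factor. Let $K_0$ be a large constant.

For the lower bound, the points with $|y|>\sqrt{2\log m}+K_0$ have total value at most $2e^{-(K_0-1/2)^2/2}/m$. Applying~\eqref{eq:ratio} to the other points gives
\[
mF_q(I/m)\le2e^{-(K_0-1/2)^2/2}+O_{K_0}\big(\delta^2I/\psi_*(\tau)\big).
\]
The protocol has $\h^2(\Pi)\ge1/18$, so Theorem~\ref{thm:main} gives the bound.

For the upper bound, a strip $y_0\le y\le y_0+1$ with $y_0\ge1$ has total value $\gtrsim\min\{1,\delta y_0\}^2e^{-(y_0+1)^2/2}$. If $\tau>K_0+1$, take $y_0=\min\{\tau-K_0,L\}/\delta$; the value is $\gtrsim e^{(K_0-1)^2/2}/m$. Otherwise take $y_0=1$; the value is $\gtrsim\delta^2$. In both cases it exceeds $K/m$, with $K$ from Theorem~\ref{thm:main}. Let $s$ be the multiple of the strip's indicator that has value $K/m$. By~\eqref{eq:ratio} its price is $\lesssim\psi_*(\tau)/(m\delta^2)$, and Theorem~\ref{thm:main} supplies the protocol.
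\end{proof}

\subsection{Sparse Gaussian mean estimation}

Each machine receives an independent sample from $\N(\theta,I_d)$, where $\theta$ lies in
\[
\Theta=\{\theta\in[-1,1]^d:\|\theta\|_0\le k\}.
\]
Some bound on $\theta$ is needed, since a finite budget cannot locate an unbounded mean. Let $R^*$ be the infimum of $\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2$ over protocols whose expected communication is at most $C$ for every $\theta\in\Theta$.

\begin{theorem}\label{thm:sparse}
Let $d\ge2k$ and $k,m,C\ge1$. Put $L=\log(ed/k)$ and $\Lambda=\log(2\min\{m,d\})$. Then
\[
R^*\asymp k\cdot\min\left\{1,\ \frac Lm+\frac{kL^2}{C}+\frac1\Lambda\log^2\left(1+\sqrt{\frac{d\Lambda}{C}}\right)\right\}.
\]
\end{theorem}

For $C\ge d\Lambda$ the rate is $k\min\{1,L/m+d/C\}$, so the term $kd/C$ of~\cite[Theorem 4.5]{BGMNW} is exact there. For smaller budgets that bound can fail on $\Theta$, which contains all the hard instances used in its proof. For example, $k=1$ and $m=C=d$ give $R^*\asymp(\log\log d)^2/\log d$ for large $d$, rather than a constant. This is the squared signal strength at which the protocols of~\cite{AKN} become sublinear, and the theorem shows that interaction cannot improve its order.

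The lower bound uses the following reduction, proved in Section~\ref{sec:sum}.

\begin{lemma}\label{lem:sum}
Let $q=k/d$ and $0<\delta\le1$. A protocol with communication $C$ and risk at most $k\delta^2/16$ on $\Theta$ yields two protocols for $\N(0,1)$ versus $\N(\delta,1)$:
\begin{enumerate}
\item one on $m$ machines, with error at most $q/2$ under $V=0$ and at most $1/4$ under $V=1$;
\item one on at most $\min\{m,16C\}$ machines, with both errors at most $1/3$ and $\ic_q\le32C/d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\Psi(\delta)=\delta^{-2}(kL^2+de^{-\delta\sqrt\Lambda})$, and note that $\Psi(a\delta)\le a^{-2}\Psi(\delta)$ for $a\ge1$. Let $\delta_*$ be the least $\delta$ with $m\ge L/\delta^2$ and $C\ge\Psi(\delta)$. The solution of $xe^{x/2}=y$ is $x\asymp\log(1+y)$, so the theorem says that $R^*\asymp k\min\{1,\delta_*^2\}$.

Suppose a protocol has risk at most $k\delta^2/16$ with $\delta\le1$. The first part of Lemma~\ref{lem:sum} and data processing give
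\[
m\delta^2/2\ge\KL\big(\Ber(3/4)\,\|\,\Ber(q/2)\big)\gtrsim L .
\]
Next we claim that
\begin{equation}\label{eq:snr}
C\gtrsim\delta^{-2}\big(kL^2+de^{-\delta\sqrt{2\Lambda}}\big).
\end{equation}
This is immediate if $C>d/\delta^2$, because $kL^2\lesssim d$. Otherwise
\[
\delta\sqrt{2\log\min\{m,16C\}}\le\delta\sqrt{2\Lambda}+\delta\sqrt{2\log(16/\delta^2)}\le\delta\sqrt{2\Lambda}+O(1),
\]
and~\eqref{eq:snr} follows from the second part of Lemma~\ref{lem:sum} and Theorem~\ref{thm:gauss}. The two bounds give $\delta_*\lesssim\delta$, which proves the lower bound.

For $\delta\le1$ and $m\delta^2/L$ above a universal constant, Appendix~\ref{app:upper} gives a protocol with risk $O(k\delta^2)$ and communication $O(\Psi(\delta/16))$. Take $\delta$ to be a large constant multiple of $\delta_*$, so that this protocol fits the budget. If that value exceeds $1$, output $\hat\theta=0$ instead, with risk at most $k$.
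\end{proof}

\subsection{Lower bound for sparse linear regression}

Machine $i$ privately holds a matrix $A_i\in\mathbb R^{n\times d}$ and the vector $y_i=A_i\theta+w_i$. All entries of the $A_i$ and $w_i$ are independent standard Gaussians.

\begin{theorem}\label{thm:reg}
Let $d\ge4k$ and $C\ge1$. If a protocol has expected communication at most $C$ and risk at most $R$ for every $\theta\in\Theta$, then
\[
R\gtrsim\frac{k}{n+\log m}\,\min\left\{\frac1{\log(2m)},\ \frac dC\right\}.
\]
\end{theorem}

Suppose that $n\ge\log m$ and that $m/\log(2m)$ is at least a large multiple of $L=\log(ed/k)$. Then the centralized risk $O(kL/(mn))$ requires $C\gtrsim md/L$. At the same risk, the bound of~\cite[Corollary 4.8]{BGMNW} is $m\min\{n,d\}/L$. The gain comes from making the residuals public and applying the direct sum to the columns of the design. The proof is in Appendix~\ref{app:reg}.

\section{A Direct Sum for Both Hypotheses}\label{sec:sum}

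We prove Lemma~\ref{lem:sum}. The embedding is that of~\cite[Section 5]{BGMNW}. We additionally track its cost under $V=1$ and the number of machines that speak.

Publicly choose a uniform $k$-set $S\subset[d]$ and a uniform $j\in S$. Each machine puts its sample in coordinate $j$. It privately fills the coordinates in $S\setminus\{j\}$ from $\N(\delta,1)$ and the rest from $\N(0,1)$. The machines run the estimation protocol and answer $1$ if $\hat\theta_j\ge\delta/2$.

Condition on $V$ and on the resulting mean $\theta$. Then $j$ is independent of the data and of the run of the estimation protocol. Under $V=1$ it is uniform on the $k$ nonzero coordinates, and under $V=0$ it is uniform on the $d-k+1$ zero coordinates. A misclassified coordinate has squared error at least $\delta^2/4$, so at most $k/4$ coordinates are misclassified in expectation. The errors are thus at most $1/4$ under $V=1$ and at most $k/(4(d-k+1))\le q/2$ under $V=0$. This proves the first part.

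For the second part, stop the estimation protocol after $\lfloor16C\rfloor$ bits. By Markov's inequality each error grows by at most $1/16$. At most $16C$ machines now speak in any run. Let machine $i$ play the role of the $i$-th distinct speaker. The inputs are identically distributed, so by~\eqref{eq:rect} the law of the transcript is unchanged. Only $\min\{m,\lfloor16C\rfloor\}$ machines are needed.

Apply the embedding to this protocol $\Pi'$. Let $X^{(j)}$ collect coordinate $j$ of all inputs. These collections are independent given $\theta$, and the tree has at most $2^{16C}$ leaves, so
\[
\sum_j\I(X^{(j)};\Pi'\mid\theta)\le\I(X;\Pi'\mid\theta)\le16C .
\]
Averaging over $j$ gives $\I_1\le16C/k$ and $\I_0\le16C/(d-k+1)$. Hence $\ic_q\le32C/d$. \qed

\section{Data Processing for a Single Machine}\label{sec:one}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} evaluate a Hellinger analogue of the nonlinear SDPI curve discussed in~\cite{PW}. Definition~\ref{def:F} is symmetric under exchanging the hypotheses, so we assume $q\le1/2$ and write $\omega=\omega_q$.

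\subsection{A weighted transportation inequality}

Transportation inequalities~\cite{BG} are a known route to SDPI constants~\cite{Rag}. We need a variant in which the entropy is taken under $\mu_v$ while the tails are controlled under $\mu$.

\begin{lemma}\label{lem:transport}
Let $t\ge0$ be bounded and let $z_v=\mu_v(t)$. For $v=0,1$,
\[
\mu\big(\sqrt{f_v\ell}\;|t-z_v|\big)^2\lesssim(z_0+z_1)\,\ent_v(t).
\]
\end{lemma}

\begin{proof}
Write $z=z_v$. If $z=0$, the left side vanishes. Otherwise we have the pointwise bound
\[
\ell\,(t-z)^2\le\phi(t,z)\,\big(2t+4z\,\ell\,e^{1+\ell/2}\big).
\]
Indeed, if $t\ge ze^{1+\ell/2}$, then $\phi(t,z)\ge t\ell/2$. If not, \eqref{eq:phi} gives $(t-z)^2\le(\sqrt t+\sqrt z)^2\phi(t,z)\le4ze^{1+\ell/2}\phi(t,z)$. By Cauchy--Schwarz, the left side of the lemma is at most
\[
\mu\big(f_v\,\phi(t,z)\big)\cdot\Big(2\mu(t)+4ez\int_0^1\ell\,e^{\ell/2}\Big).
\]
The first factor is $\ent_v(t)$. In the second, $2\mu(t)=z_0+z_1$ and the integral is a finite constant.
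\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

We first show that
\begin{equation}\label{eq:overlap}
q\,\omega\,\h^2(W)\le\ic_q(W).
\end{equation}
Fix an output with probability function $t$. Put $z_v=\mu_v(t)$ and $\mathcal E(t)=(1-q)\ent_0(t)+q\ent_1(t)$. Integrate the inequality
\[
\tfrac12(\sqrt{z_0}-\sqrt{z_1})^2\le(\sqrt t-\sqrt{z_0})^2+(\sqrt t-\sqrt{z_1})^2
\]
against $\min\{(1-q)f_0,qf_1\}\,d\mu$, which has mass $q\omega$. By~\eqref{eq:phi} the right side integrates to at most $\mathcal E(t)$. Summing over outputs proves~\eqref{eq:overlap}.

Now fix $\gamma\ge0$ and let $\eta=\sqrt{(u^2-\gamma\omega f_q\ell)_+}$. Then
\[
|u|\le\eta+\sqrt{\gamma\omega(1-q)f_0\ell}+\sqrt{\gamma\omega qf_1\ell}.
\]
Since $\mu(u)=0$, we have $z_1-z_0=2\mu(u\,(t-z_0))$. Insert the bound on $|u|$. In its last term use $|t-z_0|\le|t-z_1|+|z_1-z_0|$ and $\mu(\sqrt{f_1\ell})\le\sqrt2$. This gives
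\begin{align*}
\tfrac12|z_1-z_0|\le{}&\mu\big(\eta\,(t+z_0)\big)+\sqrt{\gamma\omega(1-q)}\;\mu\big(\sqrt{f_0\ell}\,|t-z_0|\big)\\
&+\sqrt{\gamma\omega q}\;\mu\big(\sqrt{f_1\ell}\,|t-z_1|\big)+\sqrt{2\gamma\omega q}\;|z_1-z_0|.
\end{align*}
Square, and apply Cauchy--Schwarz to the first term and Lemma~\ref{lem:transport} to the next two. When $z_0+z_1>0$ we obtain
\[
\frac{(z_1-z_0)^2}{z_0+z_1}\lesssim\mu\big(\eta^2(t+z_0)\big)+\gamma\omega\,\mathcal E(t)+\gamma\omega q\,\frac{(z_1-z_0)^2}{z_0+z_1}.
\]
The functions $t+z_0$ sum to $2$ over all outputs. By~\eqref{eq:channel}, \eqref{eq:overlap} and $\omega\le1$,
\begin{equation}\label{eq:dual}
\h^2(W)\lesssim\gamma\,\ic_q(W)+\int_0^1(u^2-\gamma\omega f_q\ell)_+ .
\end{equation}
By Definition~\ref{def:F}, the integral equals $\sup_{J\ge0}\{F_q(J)-\gamma J\}$. If $\ic_q(W)>0$, choose $\gamma$ to be a supergradient of $F_q$ at $\ic_q(W)$. The right side of~\eqref{eq:dual} is then $F_q(\ic_q(W))$. If $\ic_q(W)=0$, let $\gamma\to\infty$. The integral tends to $\int u^2\mathbf 1\{\omega f_q=0\}=F_q(0)$. \qed

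\subsection{Proof of Lemma~\ref{lem:lower}}

Running a channel with probability $\alpha$, and otherwise writing a new symbol, multiplies $\h^2$, $\I_0$ and $\I_1$ by $\alpha$. It is therefore enough to achieve cost $O(J)$.

\medskip
\noindent{\bf The case $\omega\ge1/4$: }
For any $s:(0,1)\to[0,1]$ we construct a channel with
\begin{equation}\label{eq:goal}
\h^2(W)\gtrsim\int su^2,\qquad \I_v(W)\lesssim\int sf_v\ell\quad(v=0,1).
\end{equation}
Applied to a nearly optimal $s$, this proves the lemma. Geometric quantization of the likelihood ratio is familiar from~\cite{BNOP,PJL}. Here we quantize the rank, and we add false reports so that an event which is very rare under one hypothesis stays cheap.

Claim~\eqref{eq:goal} is symmetric in the hypotheses. We may thus assume that $\int su^2>0$ and that at least half of it comes from $\{u>0\}$. Up to an endpoint this set is an interval $(1-M,1)$. For $j\ge0$ let
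\[
B_j=(1-2^{-j}M,\ 1-2^{-j-1}M],\qquad b_j=|B_j|=2^{-j-1}M,\qquad s_j=\frac1{b_j}\int_{B_j}s .
\]
The channel outputs $j$ with probability
\[
t_j(r)=\tfrac12s_j\big(\mathbf1_{B_{j+1}}(r)+b_{j+1}\big).
\]
These sum to at most $3/4$. With the remaining probability $t_\bot$ it outputs $\bot$.

Let $u_j=\sup_{B_j}u$. For output $j$ we have $z_1-z_0=s_j\int_{B_{j+1}}u\ge s_jb_{j+1}u_j$ and $z_0+z_1=2s_jb_{j+1}$. By~\eqref{eq:channel},
\[
\h^2(W)\ge\frac18\sum_js_jb_{j+1}u_j^2\ge\frac1{16}\int_{\{u>0\}}su^2 .
\]

For the costs, put $b=b_{j+1}\le1/4$. Centering at $b$ gives
\[
\ent_v(\mathbf1_{B_{j+1}}+b)\le\mu_v(B_{j+1})\,\phi(1+b,b)\le2\mu_v(B_{j+1})\log(1/b).
\]
Centering $t_\bot$ at $1-\frac12\sum_js_jb_{j+1}\ge3/4$ and using~\eqref{eq:phi} gives $\ent_v(t_\bot)\le\sum_js_j\mu_v(B_{j+1})$. Hence
\[
\I_v(W)\le2\sum_js_j\,\mu_v(B_{j+1})\log(1/b_{j+1}).
\]
Fix $r\in B_j$. Then $1-r\le4b_{j+1}$, so $\log(1/b_{j+1})\le2\ell(r)$. Also $\mu_v(B_{j+1})\le b_jf_v(r)$. For $v=0$ this holds because $f_0$ is nonincreasing, and for $v=1$ because $1\le f_1\le2$ on $\{u>0\}$. Multiply these two bounds, and integrate against $s(r)\,dr/b_j$ over $B_j$. The $j$-th summand is then at most $2\int_{B_j}sf_v\ell$, which proves~\eqref{eq:goal}.

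\medskip
\noindent{\bf The case $\omega<1/4$: }
Here $q>0$. Since $f_q\ge2q$, $\ell\ge1$ and $|u|\le1$, we have $F_q(J)\le\min\{1,J/(q\omega)\}$, read as $1$ if $\omega=0$. So it suffices to find a channel with $\h^2(W)\gtrsim1$ and cost at most $q\omega$.

Let $B=\{qf_1>(1-q)f_0\}$. Then $(1-q)\mu_0(B)+q\mu_1(B^c)=q\omega$, so $\mu_0(B)$ and $\mu_1(B^c)$ are both below $1/4$. Output the indicator of $B$, flipped with probability $1/4$. The two output laws are at total variation distance at least $1/4$. Comparing the output with $\Ber(1/4)$ under $V=0$ gives
\[
\I_0(W)\le\mu_0(B)\,\KL\big(\Ber(3/4)\,\|\,\Ber(1/4)\big)\le\mu_0(B).
\]
Likewise $\I_1(W)\le\mu_1(B^c)$. Thus $\ic_q(W)\le q\omega$. \qed

\appendix

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

We may take $R>0$. Put $\nu=n+\log m$, $\delta^2=64R/k$ and $\epsilon^2=\delta^2\nu$. We may assume $\epsilon^2\le1/(K_0\log(2m))$ for a large constant $K_0$, since otherwise the theorem holds. In particular $\delta\le\epsilon\le1$. We must show that $\epsilon^2\gtrsim d/C$.

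\paragraph{The embedding.}
Stop the protocol after $\lfloor16C\rfloor$ bits. Let $\hat S=\{j:\hat\theta_j\ge\delta/2\}$, replaced by the empty set if the protocol was cut off or if this set has more than $2k$ elements.

Publicly choose a uniform $k$-set $S$, a uniform $j\in S$, and independent vectors $\zeta_i\sim\N(0,(1+\delta^2)I_n)$. Put $S'=S\setminus\{j\}$. Consider the detection problem in which machine $i$ receives
\[
a_i\sim\N(0,I_n)\ \text{ if }V=0,\qquad
a_i\sim\N\Big(\frac{\delta\zeta_i}{1+\delta^2},\frac{I_n}{1+\delta^2}\Big)\ \text{ if }V=1 .
\]
The machine uses $a_i$ as column $j$ of $A_i$, draws the other columns privately, and sets $y_i=\zeta_i+\delta A_i\mathbf1_{S'}$. The answer is $1$ if $j\in\hat S$.

Under $V=1$, after averaging over $\zeta_i$, the vectors $a_i$ and $\zeta_i-\delta a_i$ are independent standard Gaussians. The data therefore follow the regression model with $\theta=\delta\mathbf1_S$. In expectation the original estimator misclassifies at most $k/16$ coordinates. So missing $j$, exceeding $2k$ elements, and being cut off each have probability at most $1/16$. The answer is $1$ with probability at least $13/16$.

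Under $V=0$, condition on $S'$ and all the $\zeta_i$. Then $j$ is uniform outside $S'$ and independent of the data, so the answer is $1$ with probability at most $2k/(d-k+1)\le2/3$. The columns are conditionally independent, so $\I_0\le16C/(d-k+1)$ as in Section~\ref{sec:sum}. Averaged over all public choices, the detection protocol thus has
\begin{equation}\label{eq:regavg}
\h^2\ge\tfrac12\big(\tfrac{13}{16}-\tfrac23\big)^2>\tfrac1{100},\qquad \I_0\lesssim C/d .
\end{equation}

\paragraph{One machine.}
With probability at least $0.999$, all $i$ satisfy $\|\zeta_i\|^2\lesssim\nu$. Fix such a vector $\zeta=\zeta_i$. The log-likelihood ratio of $a=a_i$ is
\[
\lambda=\frac n2\log(1+\delta^2)-\frac{\delta^2}2\|a\|^2+\delta\langle a,\zeta\rangle-\frac{\delta^2\|\zeta\|^2}{2(1+\delta^2)} .
\]
A standard Gaussian vector $g$ satisfies $\|g\|^2\le2n+3t$ and $|\langle g,\zeta\rangle|\le\|\zeta\|\sqrt{2t}$, except with probability $3e^{-t}$. Under either hypothesis, and for $1\le t\le\epsilon^{-2}$, it follows that
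\[
|\lambda|\lesssim\delta^2\nu+\delta\sqrt{\nu t}+\delta^2t\lesssim\epsilon\sqrt t
\]
except with probability $3e^{-t}$.

Let $r$ be a rank with $\rho=\min\{r,1-r\}\ge4e^{-1/\epsilon^2}$, and take $t=\log(4/\rho)\le2\ell(r)$. Since $3e^{-t}<\rho$, the $r$-quantile of $\lambda$ is $O(\epsilon\sqrt t)=O(1)$ in absolute value. As $U=\tanh(\lambda/2)$, we get $u(r)^2\lesssim\epsilon^2\ell(r)$ and $f_0(r)\gtrsim1$. The other ranks have total value at most $8e^{-1/\epsilon^2}$. Hence $F_0(J)\lesssim\epsilon^2J+e^{-1/\epsilon^2}$ for this machine.

\paragraph{Conclusion.}
Apply Lemmas~\ref{lem:reduce} and~\ref{lem:upper} for each such value of the public choices, and average. With~\eqref{eq:regavg} this gives
\[
\tfrac1{100}\le\tfrac1{1000}+O\big(\epsilon^2C/d+me^{-1/\epsilon^2}\big).
\]
Since $me^{-1/\epsilon^2}\le2^{-K_0}$, a large $K_0$ forces $\epsilon^2\gtrsim d/C$. \qed

\section{A Matching Upper Bound for Sparse Means}\label{app:upper}

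Let $\delta\le1$, and let $m\delta^2/L$ exceed a large constant. We achieve risk $O(k\delta^2)$ on $\Theta$ with expected communication $O(\Psi(\delta/16))$. The first stage is thresholding as in~\cite{AKN}, modified so that each coordinate is reported at most once. The second is successive elimination as in~\cite{ACST}. Discarded coordinates are estimated by zero.

\paragraph{Screening.}
Let $\tau=\min\{\delta\sqrt\Lambda/4,\,4L\}$ and $T=\tau/\delta$. If $\tau<4$, keep all $D=d$ coordinates. In that case $\delta\sqrt\Lambda<16$, so $D/\delta^2\lesssim\Psi(\delta/16)$.

Otherwise $T\ge\tau\ge4$ and $\Lambda\ge16T^2$. Let $p(a)=\Pr[|\N(a,1)|\ge T]$ and $N=\lceil1/p(\delta)\rceil$. Gaussian tail bounds give
\[
N\le e^{T^2}\le e^{\Lambda/16}\le m/2 .
\]
Machines $1,\dots,N$ speak in turn. Machine $i$ reports each coordinate $j$ with $|X_{ij}|\ge T$ that has not yet been reported. Coordinates that are never reported are discarded.

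The Gaussian hazard rate at $x$ is at least $x$. Hence $p(b)/p(a)\ge\frac12e^{(b-a)T/2}$ for $0\le a\le b\le1$. A zero coordinate is therefore reported with probability at most $Np(0)\le4e^{-\tau/2}$, and the expected number of reports is at most $D=k+4de^{-\tau/2}$. A coordinate with $|\theta_j|=a\delta$ and $a\ge1$ is discarded with probability at most $\exp(-\frac12e^{a-1})\lesssim a^{-2}$. So this stage adds $O(k\delta^2)$ to the risk.

To encode the reports, cut $[d]$ into blocks of length $\lceil dN/D\rceil\le\lceil e^{2T^2}\rceil$. A machine spends $O(T^2)$ bits on each report and one bit to close each block. The closing bits number at most $N+D$ in total. Moreover $N\le D$, because $Ne^{\tau/2}\le e^{\Lambda/8}\le4d$. The expected communication is thus of order
\[
DT^2=\delta^{-2}\tau^2\big(k+4de^{-\tau/2}\big)\lesssim\delta^{-2}\big(kL^2+de^{-\tau/4}\big)\lesssim\Psi(\delta/16).
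\]
In particular $D/\delta^2\lesssim\Psi(\delta/16)$ in this case too.

\paragraph{Elimination.}
Let $M=\lceil2/\delta^2\rceil$. In each round $t=1,\dots,\lceil L\rceil$, a fresh group of $M$ machines writes the signs of all remaining coordinates. A coordinate is discarded if the average of its $tM$ signs is below $\delta$ in absolute value. The mean sign is $g(\theta_j)=\operatorname{erf}(\theta_j/\sqrt2)$, and $|g(x)|\ge|x|/2$ on $[-1,1]$.

By Hoeffding's inequality, a zero coordinate that enters this stage survives round $t$ with probability at most $2e^{-t}$. So at most $2de^{-L}\le k$ zero coordinates survive all rounds in expectation. A coordinate with $|\theta_j|\ge4\delta$ is discarded with probability at most
\[
\sum_{t\ge1}e^{-tM\theta_j^2/32}\le16\delta^2/\theta_j^2 .
\]
Discarding therefore adds $O(k\delta^2)$ to the risk.

Finally, $M$ fresh machines write the signs of the survivors. Clip each average to $g([-1,1])$ and apply $g^{-1}$, which is Lipschitz there. Each survivor has mean squared error $O(1/M)=O(\delta^2)$, and there are at most $2k$ survivors in expectation. This stage uses $M(\lceil L\rceil+1)\le m/2$ machines, and its expected communication is $O(M(D+kL))=O(\Psi(\delta/16))$. \qed

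\end{document}
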